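# A short proof of the complexity of an accelerated HPE method for composite convex-concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of the complexity theorem of He and Monteiro for their accelerated hybrid proximal extragradient method. The method and the hypotheses on the problem are unchanged: the coupling is bilinear, the smooth term has a Lipschitz continuous gradient, a saddle-point exists, and the feasible set may be unbounded. The proof rests on a single inequality for the inner iterates. Completing a square in it yields the approximate subgradient inclusion, evaluating it at the current iterate stops the inner loop, and evaluating it at a saddle-point bounds the outer iterates. No enlargements of monotone operators, conjugate functions or smoothing results are needed. The constants are explicit, and the relative error parameter $\sigma\in(0,1]$ no longer has to stay away from one.

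**Keywords:** saddle-point problem, hybrid proximal extragradient, accelerated method, ergodic complexity.

**AMS subject classifications:** 90C60, 90C25, 90C47, 65K05.

## 1 Introduction

The proximal point method [10] solves a monotone problem through a sequence of regularized subproblems. In the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter [11], each subproblem is solved only up to a relative error $\sigma$, and an extragradient step then moves the prox center. He and Monteiro [4] applied this framework to the problem

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y):=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y), \tag{1}$$

where $A$ is linear, $g_1$ and $g_2$ are proper closed convex functions with domains $X$ and $Y$, and $f$ is convex with an $L_f$-Lipschitz continuous gradient. Their method, called Acc-SP-HPE, allows any constant stepsize $\lambda>0$ and treats the subproblems by an accelerated gradient scheme.

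Their main result is [4, Theorem 5.3]. (Numbered references to [4] are to the preprint of April 29, 2014.) It assumes that (1) has a saddle-point and that $\max\{\sigma^{-1},(1-\sigma)^{-1}\}=\mathcal O(1)$. It bounds the outer and inner iterations separately, and concludes that a $(\rho,\varepsilon)$-saddle-point is found within

$$\mathcal O\left(\left\lceil\sqrt{\lambda L_f+\lambda^2\|A\|^2}\right\rceil\max\left\{1,\frac{d_0}{\lambda\rho},\frac{d_0^2}{\lambda\varepsilon}\right\}\right) \tag{2}$$

inner iterations, where $d_0$ is the distance from the initial point to the set of saddle-points.

This paper proves all parts of that theorem from three textbook inequalities, listed in Subsection 2.1. The main observation concerns the accelerated estimate for a subproblem. If its strong convexity terms are kept in both variables, then everything quadratic in the comparison point cancels. What remains is an affine bound on the gap function of (1), and its slope is exactly the residual that the method computes. This bound also keeps the iterates bounded independently of $\sigma$, so that (2) holds for $\sigma\in(0,1]$ under the sole restriction $\sigma^{-1}=\mathcal O(1)$.

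Section 2 fixes the notation and assumptions. Section 3 states the inner scheme, proves the affine bound and draws three consequences from it. Section 4 states the outer method and proves the theorem.

### 1.1 Previous related works

The proof in [4] has two parts. The inner part establishes the smoothness of a max-function through conjugacy and invokes the theory of an accelerated method. It then transfers $\varepsilon$-subgradients from a regularized model of $\Psi$ to the model, and from the model to $\Psi$ (Propositions 2.1–2.3 and 4.1 and Lemmas 4.2–4.4 there). The outer part passes to the enlargement of a maximal monotone operator and imports the complexity theory of [6] and a transportation formula from [7]. None of these results is invoked here. Kolossoski and Monteiro [5] extended the method to Bregman distances and nonbilinear couplings, a setting that we do not treat.

Several ingredients below are known. The induction in Lemma 3.1 is the estimate sequence argument of Nesterov [9] and Tseng [12], who also use the averaged dual iterate. That a two-sided model bound can replace smoothness in such arguments is the viewpoint of Devolder, Glineur and Nesterov [2]. The telescoping and averaging in Section 4 follow [6, 7, 8, 11].

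The closest antecedent of Lemma 3.1 is inequality (62) of [4], which concerns a linearized model and omits the strong convexity terms. For minimization problems, Burns and Liang [1, Proposition 2.4] also obtain HPE certificates from strongly convex lower models. Gonçalves, Melo and Monteiro [3, Theorem 3.4] showed that ergodic HPE bounds persist at $\sigma=1$ when the prox displacements are bounded, and verified this condition for the proximal ADMM. Proposition 3.2(b) supplies such a bound for Acc-SP-HPE.

## 2 Preliminaries

This section has two subsections. The first lists the assumptions and the facts to be used, and the second recalls the notion of approximate solution.

### 2.1 Notation, assumptions and basic facts

Let $\mathcal X$ and $\mathcal Y$ be finite dimensional inner product spaces, and give $\mathcal Z:=\mathcal X\times\mathcal Y$ the product inner product. As in [4], we assume that:

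**C.1)** $A:\mathcal X\to\mathcal Y$ is linear, and $g_1$, $g_2$ are proper closed convex functions with domains $X\subseteq\mathcal X$, $Y\subseteq\mathcal Y$;

**C.2)** $f$ is convex and differentiable on a closed convex set $\Omega\supseteq X$, and $\nabla f$ is $L_f$-Lipschitz continuous on $\Omega$;

**C.3)** $\Psi$ has a saddle-point in $Z:=X\times Y$.

The method divides by $L_f+\|A\|^2$, so this number is understood to be positive. Let $l_f(u;u'):=f(u')+\langle\nabla f(u'),u-u'\rangle$, and let $P_\Omega$ be the projection onto $\Omega$. We use the following standard facts:

**F.1)** $0\le f(u)-l_f(u;u')\le \frac{L_f}{2}\|u-u'\|^2$ for $u,u'\in\Omega$;

**F.2)** a proper closed $\mu$-strongly convex function $h$, with $\mu>0$, has a unique minimizer $w$, and $h(w)+\frac\mu2\|u-w\|^2\le h(u)$ for all $u$;

**F.3)** $\|u-P_\Omega(x)\|\le\|u-x\|$ for $u\in\Omega$ and $x\in\mathcal X$.

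### 2.2 Approximate saddle-points

For $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)$ in $Z$, define the gap function

$$G(\tilde z,z):=\Psi(\tilde x,y)-\Psi(x,\tilde y).$$

It is convex in $\tilde z$ and satisfies $G(z,z)=0$. Moreover, $G(\cdot,z^*)\ge0$ for every saddle-point $z^*$.

**Definition 2.1.** *A triple $(\tilde z,r,\tilde\varepsilon)\in Z\times\mathcal Z\times[0,\infty)$ is a $(\rho,\varepsilon)$-saddle-point if $\|r\|\le\rho$, $\tilde\varepsilon\le\varepsilon$ and*

$$G(\tilde z,z)\le\tilde\varepsilon+\langle r,\tilde z-z\rangle\qquad\forall z\in Z. \tag{3}$$

This is Definition 3.1 of [4], because (3) is the inclusion $r\in\partial_{\tilde\varepsilon}[\Psi(\cdot,\tilde y)-\Psi(\tilde x,\cdot)](\tilde z)$ written out.

## 3 Meeting the HPE error condition

This section analyzes the inner scheme, which is Algorithm 2 of [4]. Given a prox center $\bar z=(\bar x,\bar y)\in\mathcal Z$, let

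$$v(u):=\operatorname*{argmax}_{v}\Big\{\langle Au,v\rangle-g_2(v)-\tfrac12\|v-\bar y\|^2\Big\}\qquad\forall u\in\mathcal X. \tag{4}$$

---

**[Algorithm 1] Inner accelerated scheme**

**Input:** $(f,L_f,A,g_1,g_2)$, a center $\bar z$ and $\sigma\in(0,1]$.

**0)** Set $L=L_f+\|A\|^2$, $\Gamma_0=0$, $\tilde u_0=w_0=P_\Omega(\bar x)$, $\tilde v_0=0$ and $j=1$.

**1)** Compute

$$a_j=\frac{1+\sqrt{1+4L\Gamma_{j-1}}}{2L},\qquad \Gamma_j=\Gamma_{j-1}+a_j,\qquad c_j=1+\frac1{\Gamma_j},$$

$$u_j=\frac{\Gamma_{j-1}\tilde u_{j-1}+a_jw_{j-1}}{\Gamma_j},\qquad v_j=v(u_j),\qquad \tilde v_j=\frac{\Gamma_{j-1}\tilde v_{j-1}+a_jv_j}{\Gamma_j},$$

$$w_j=\operatorname*{argmin}_u\Big\{\sum_{i=1}^j\frac{a_i}{\Gamma_j}l_f(u;u_i)+\langle Au,\tilde v_j\rangle+g_1(u)+\frac{c_j}2\|u-\bar x\|^2\Big\}, \tag{5}$$

$$\tilde u_j=\frac{\Gamma_{j-1}\tilde u_{j-1}+a_jw_j}{\Gamma_j}.$$

**2)** Set

$$p_j=(\tilde u_j,\tilde v_j),\qquad s_j=(s_j^u,s_j^v)=\big(c_j(\bar x-w_j),\ \bar y-v(\tilde u_j)\big),\qquad \delta_j=\frac{\|\tilde u_j-\bar x\|^2}{2\Gamma_j}.$$

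**3)** If

$$\|s_j+p_j-\bar z\|^2+2\delta_j\le\sigma^2\|p_j-\bar z\|^2, \tag{6}$$

stop and output $(p_j,s_j,\delta_j)$. Otherwise, increase $j$ by one and return to step 1.

**end**

---

Three remarks are in order. First, an iteration evaluates $\nabla f$ once, a resolvent of $\partial g_1$ once, and a resolvent of $\partial g_2$ twice. Second, for $j\ge1$ we have

$$u_j\in\Omega,\qquad w_j\in X,\qquad p_j\in Z,\qquad \Gamma_j\tilde v_j=\sum_{i=1}^ja_iv_i,\qquad \Gamma_j=La_j^2.$$

Third, moving the origin to $\bar z$ changes $\langle Au,v\rangle$ by an affine function of $(u,v)$, which can be absorbed into $g_1$ and $g_2$. The algorithm then produces the translated points and the same $s_j$ and $\delta_j$. *We therefore take $\bar z=0$ in the two proofs of this section.*

The following inequality is the basis of the whole analysis.

**Lemma 3.1.** *For every iteration $j\ge1$ and every $z\in Z$,*

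$$G(p_j,z)+\langle s_j,z-\bar z\rangle\le-\frac12\Big(\|p_j-\bar z\|^2+\frac{\|s_j^u\|^2}{c_j}+\|s_j^v\|^2\Big). \tag{7}$$

*Proof.* For $z=(u,v)\in Z$, define

$$\Phi(u,v):=\Psi(u,v)+\tfrac12\|u\|^2-\tfrac12\|v\|^2,\qquad \varphi(u):=\max_{v'\in Y}\Phi(u,v')=\Phi(u,v(u)),$$

$$m_j(u):=\Phi(u,v_j)-f(u)+l_f(u;u_j),\qquad M_j(u):=\tfrac12\|u\|^2+\sum_{i=1}^ja_im_i(u).$$

Applying F.2 to the problem (4) that defines $v_j=v(u_j)$ gives

$$\Phi(u,v)-\Phi(u,v_j)\le\langle A(u-u_j),v-v_j\rangle-\tfrac12\|v-v_j\|^2\le\tfrac12\|A\|^2\|u-u_j\|^2.$$

Together with F.1, this yields

$$m_j(u)\le\Phi(u,v_j)\le\varphi(u)\le m_j(u)+\tfrac L2\|u-u_j\|^2. \tag{8}$$

We claim that, for every $j\ge0$,

$$\Gamma_j\varphi(\tilde u_j)+\frac{1+\Gamma_j}2\|u-w_j\|^2\le M_j(u)\qquad\forall u\in X, \tag{9}$$

where terms multiplied by $\Gamma_0=0$ are omitted. For $j=0$ this is F.3. Suppose that it holds for $j-1$. Then

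$$\begin{aligned}
M_j(w_j)&=M_{j-1}(w_j)+a_jm_j(w_j)\\
&\ge\Gamma_{j-1}m_j(\tilde u_{j-1})+a_jm_j(w_j)+\tfrac12\|w_j-w_{j-1}\|^2\\
&\ge\Gamma_j\Big[m_j(\tilde u_j)+\tfrac L2\|\tilde u_j-u_j\|^2\Big]\ \ge\ \Gamma_j\varphi(\tilde u_j).
\end{aligned}$$

The first inequality uses the induction hypothesis and $m_j\le\varphi$. The second uses the convexity of $m_j$ and the identities $a_j(w_j-w_{j-1})=\Gamma_j(\tilde u_j-u_j)$ and $\Gamma_j=La_j^2$. The third is (8). Now $M_j/\Gamma_j$ differs from the objective in (5) by a constant, so $M_j$ is $(1+\Gamma_j)$-strongly convex with minimizer $w_j$. Hence F.2 gives (9).

By (8) and the concavity of $\Phi(u,\cdot)$, and by F.2, respectively,

$$M_j(u)\le\tfrac12\|u\|^2+\Gamma_j\Phi(u,\tilde v_j),\qquad \varphi(\tilde u_j)\ge\Phi(\tilde u_j,v)+\tfrac12\|v-v(\tilde u_j)\|^2.$$

Inserting both bounds in (9) and dividing by $\Gamma_j$, we obtain

$$\Phi(\tilde u_j,v)-\Phi(u,\tilde v_j)\le\frac{c_j-1}2\|u\|^2-\frac{c_j}2\|u-w_j\|^2-\frac12\|v-v(\tilde u_j)\|^2.$$

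The left side equals $G(p_j,z)+\frac12\|p_j\|^2-\frac12\|z\|^2$. Since $s_j=-(c_jw_j,v(\tilde u_j))$, the right side equals

$$-\tfrac12\|z\|^2-\langle s_j,z\rangle-\tfrac12\big(\|s_j^u\|^2/c_j+\|s_j^v\|^2\big).$$

Cancelling $\frac12\|z\|^2$ proves (7). $\square$

The next result reads off from (7) all that the outer method requires.

**Proposition 3.2.** *The following statements hold for Algorithm 1:*

*(a) $G(p_j,z)\le\delta_j+\langle s_j,p_j-z\rangle$ for every $j\ge1$ and $z\in Z$;*

*(b) $\|p_j-\bar z\|^2\le2\|s_j\|\,\|\bar z-z^*\|$ for every $j\ge1$ and every saddle-point $z^*$;*

*(c) it stops within $\lceil4\sqrt L/\sigma\rceil$ iterations.*

*Proof.* (a) Add to (7) Young's inequality

$$-\langle s_j,p_j\rangle\le\tfrac12\big(\|s_j^u\|^2/c_j+c_j\|\tilde u_j\|^2+\|s_j^v\|^2+\|\tilde v_j\|^2\big).$$

The right sides sum to $\frac12(c_j-1)\|\tilde u_j\|^2=\delta_j$.

(b) Take $z=z^*$ in (7). Since $G(p_j,z^*)\ge0$, we get $\|p_j\|^2\le-2\langle s_j,z^*\rangle$.

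(c) Take $z=p_j$ in (7). Since $G(p_j,p_j)=0$ and $1-1/c_j=1/(1+\Gamma_j)$, we get

$$(1+\Gamma_j)\|s_j+p_j\|^2\le\|s_j^u\|^2\le2\|s_j+p_j\|^2+2\|p_j\|^2.$$

Hence, whenever $\Gamma_j\ge4/\sigma^2\ge4$,

$$\|s_j+p_j\|^2+2\delta_j\le\Big(\frac2{\Gamma_j-1}+\frac1{\Gamma_j}\Big)\|p_j\|^2\le\frac4{\Gamma_j}\|p_j\|^2\le\sigma^2\|p_j\|^2,$$

which is (6). Finally, with $a_0:=0$, we have $a_j\ge\frac1{2L}+\sqrt{\Gamma_{j-1}/L}=\frac1{2L}+a_{j-1}$. Thus $\Gamma_j=La_j^2\ge j^2/(4L)$, which is at least $4/\sigma^2$ once $j\ge4\sqrt L/\sigma$. $\square$

## 4 Complexity of the accelerated SP-HPE method for problem (1)

This section states the outer method of [4] and proves its complexity theorem. Bounded feasible sets are considered in Subsection 4.1.

---

**[Acc-SP-HPE] Outer method**

**0)** Choose $z_0\in\mathcal Z$, $\lambda>0$ and $\sigma\in(0,1]$, and set $k=1$.

**1)** Run Algorithm 1 with data $(\lambda f,\lambda L_f,\lambda A,\lambda g_1,\lambda g_2)$, center $z_{k-1}$ and tolerance $\sigma$. From its output $(p,s,\delta)$, set $(\tilde z_k,r_k,\varepsilon_k)=(p,\,s/\lambda,\,\delta/\lambda)$.

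**2)** Set $z_k=z_{k-1}-\lambda r_k$, increase $k$ by one and return to step 1.

**end**

---

The ergodic sequences of the method are

$$\tilde z_k^a:=\frac1k\sum_{i=1}^k\tilde z_i,\qquad r_k^a:=\frac1k\sum_{i=1}^kr_i,\qquad \varepsilon_k^a:=\frac1k\sum_{i=1}^k\big[\varepsilon_i+\langle r_i,\tilde z_i-\tilde z_k^a\rangle\big].$$

**Theorem 4.1.** *Assume C.1–C.3, let $\lambda>0$ and $\sigma\in(0,1]$, and let $d_0$ be the distance from $z_0$ to the set of saddle-points of (1). Then the following statements hold for Acc-SP-HPE:*

*(a) for every $k\ge1$, the triple $(\tilde z_k^a,r_k^a,\varepsilon_k^a)$ satisfies (3) and*

$$\|r_k^a\|\le\frac{2d_0}{\lambda k},\qquad 0\le\varepsilon_k^a\le\frac{8d_0^2}{\lambda k};$$

*hence, for any $\rho,\varepsilon>0$, it is a $(\rho,\varepsilon)$-saddle-point for every*

$$k\ge k_0:=\left\lceil\max\Big\{1,\frac{2d_0}{\lambda\rho},\frac{8d_0^2}{\lambda\varepsilon}\Big\}\right\rceil;$$

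*(b) the number of inner iterations in each outer iteration is at most*

$$N:=\left\lceil\frac4\sigma\sqrt{\lambda L_f+\lambda^2\|A\|^2}\right\rceil.$$

*Consequently, a $(\rho,\varepsilon)$-saddle-point is found within $Nk_0$ inner iterations, using at most $Nk_0$ resolvent evaluations of $\partial g_1$ and $2Nk_0$ of $\partial g_2$. If $\sigma^{-1}=\mathcal O(1)$, these numbers are bounded as in (2).*

*Proof.* Step 1 applies Algorithm 1 to $\lambda\Psi$, which has gap function $\lambda G$, the same saddle-points as $\Psi$, and $L=\lambda L_f+\lambda^2\|A\|^2$. Thus (b) is Proposition 3.2(c).

To prove (a), let $z\in Z$ and $e_i(z):=\varepsilon_i+\langle r_i,\tilde z_i-z\rangle$. Proposition 3.2(a) says that $G(\tilde z_i,z)\le e_i(z)$. Since $\lambda r_i=z_{i-1}-z_i$, expanding the squares gives

$$2\lambda e_i(z)=\|z-z_{i-1}\|^2-\|z-z_i\|^2+\Big[\|\tilde z_i-z_i\|^2+2\lambda\varepsilon_i-\|\tilde z_i-z_{i-1}\|^2\Big]. \tag{10}$$

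The bracket is nonpositive by the stopping test (6). Averaging over $i$ and using the convexity of $G(\cdot,z)$, we obtain

$$G(\tilde z_k^a,z)\le\frac1k\sum_{i=1}^ke_i(z)=\varepsilon_k^a+\langle r_k^a,\tilde z_k^a-z\rangle\le\frac{\|z-z_0\|^2-\|z-z_k\|^2}{2\lambda k}. \tag{11}$$

In particular, (3) holds.

Let $z^*$ be a saddle-point and $d:=\|z_0-z^*\|$. Taking $z=z^*$ in (11) shows that $\|z_k-z^*\|\le d$ for every $k$. Any two of the points $z_0,z_1,\dots$ are therefore within $2d$ of each other, and so $\lambda k\|r_k^a\|=\|z_0-z_k\|\le2d$. Moreover, Proposition 3.2(b) gives

$$\|\tilde z_i-z_{i-1}\|^2\le2\|z_{i-1}-z_i\|\,\|z_{i-1}-z^*\|\le4d^2. \tag{12}$$

Hence every $\tilde z_i$, and thus $\tilde z_k^a$, is within $4d$ of $z_0$. Taking $z=\tilde z_k^a$ in (11) now yields

$$0\le\varepsilon_k^a\le\frac{\|\tilde z_k^a-z_0\|^2}{2\lambda k}\le\frac{8d^2}{\lambda k}.$$

Taking the infimum over $z^*$ proves (a). The last assertions follow from (a), (b) and the first remark after Algorithm 1. $\square$

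We make two remarks about Theorem 4.1. First, it contains every assertion of [4, Theorem 5.3] and drops the hypothesis $(1-\sigma)^{-1}=\mathcal O(1)$. The stepsize choices that [4] derives from (2) therefore apply unchanged.

Second, the constant 8 was chosen for brevity, and the same argument recovers the explicit constant in [4, Theorem 3.4(b)]. Indeed, the bracket in (10) is at most $-(1-\sigma^2)\|\tilde z_i-z_{i-1}\|^2$. Taking $z=z^*$ in (10) therefore gives $(1-\sigma^2)\|\tilde z_i-z_{i-1}\|^2\le d^2$. Together with (6) and (12), this implies

$$\|\tilde z_i-z_i\|\le\tau d,\qquad\text{where}\quad \tau:=\sigma\min\{2,(1-\sigma^2)^{-1/2}\}$$

and $\tau:=2$ if $\sigma=1$. Hence $\|\tilde z_k^a-z_0\|\le(2+\tau)d$. With $t:=\|z_k-z_0\|\le2d$, inequality (11) at $z=\tilde z_k^a$ gives

$$\lambda k\,\varepsilon_k^a\le(2+\tau)\,d\,t-\tfrac12t^2\le2(1+\tau)d^2.$$

Thus 8 can be replaced by $2(1+\tau)$, which never exceeds the constant $2(1+\sigma/\sqrt{1-\sigma^2})$ of [4].

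### 4.1 Bounded feasible sets

When $Z$ is bounded, (11) controls the duality gap directly. This gives Corollary 5.4 of [4] in the following explicit form.

**Corollary 4.2.** *In addition to the assumptions of Theorem 4.1, suppose that $z_0\in Z$ and that $Z$ has finite diameter $D$. Then, for every $\varepsilon>0$, Acc-SP-HPE finds a point $\tilde z_k^a$ with $\sup_{z\in Z}G(\tilde z_k^a,z)\le\varepsilon$ within*

$$N\left\lceil\max\Big\{1,\frac{2d_0D}{\lambda\varepsilon}\Big\}\right\rceil$$

*inner iterations.*

*Proof.* For $z\in Z$, the right side of (11) is at most $\langle z_k-z_0,z-z_0\rangle/(\lambda k)\le2d_0D/(\lambda k)$. The conclusion follows from this bound and Theorem 4.1(b). $\square$
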